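# Matching the Best Attribute Projection Against Product Misuse Models in Quasi-Polynomial Time: A Cubic Sample Bound, Tight for Statistical Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— A frequentist misuse detector trained on $T$ normal transactions is only as good as its attribute projection and value aggregation, and a basic criterion for choosing a projection is NP-hard to optimize. We study the cost of doing as well as the best choice without being told what it is. Transactions are drawn independently and have $L$ attributes, each with at most $Q$ permitted value classes. The normal distribution is arbitrary, and the misuse model is any product distribution, such as the uniform or independence surrogate. For fixed $\varepsilon,\delta>0$, we show that a detector built from rules on $O(\log(LT))$ attributes comes within $\varepsilon$ of the best such frequentist detector, in both symmetric and prioritization error. It is trained in quasi-polynomial time on $T^{3+\delta}L^{O(1)}\log Q$ transactions. We then show that the exponent 3 is optimal for statistical query algorithms. There are instances on which the right projection attains error near $1/4$, while $2^{L^{\Omega(1)}}$ queries, each as accurate as $T^{3-\delta}$ times any fixed power of $L$ transactions allow, do essentially no better than guessing. The same two bounds hold for agnostically learning $T$-leaf decision trees under product distributions.**

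***Index Terms*— Anomaly detection, attribute selection, audit trail analysis, decision trees, sieve methods, statistical queries.**

## I. Introduction

Helman and Liepins [1] showed that the best misuse detector ranks transactions by the ratio of their misuse and normal probabilities. They also identified the obstacle to using this fact: no audit trail is long enough to estimate the ratio on the raw transaction space. Attributes must be discarded and values merged until the sample represents what remains. They proved that one natural criterion for this choice is NP-hard to optimize, and turned to heuristics.

A security officer, however, needs an accurate detector and need not know which projection accounts for its accuracy. This paper asks how much computation and how much data are needed to match the best projection.

### A. Attribute Selection: Concepts and Motivations

Two approaches are distinguished in [1]. A *modeling* detector groups transactions into cells and estimates the frequency of each cell. A *nonmodeling* detector, such as Wisdom and Sense [2], scores a transaction against a base of rules, each of which mentions a few attributes. Since misuse data are scarce, [1] proposes two surrogates for the misuse distribution: the uniform distribution and the product of the normal marginals. Both are product distributions.

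Our benchmark is a modeling detector that is trained on $T$ transactions and is given the best grouping for free. With unlimited computation, a sample linear in $T$ suffices to match it. The question is what happens when exhaustive search is unavailable. The difficulty turns out to come from rare values, such as error codes and privilege flags. A cell may be defined by the absence of very many of them, and no short conjunction approximates such a cell.

### B. An Overview of the Results

Throughout, draws are independent, the misuse model is a product distribution, and the accuracy $\varepsilon$ and the slack $\delta$ are fixed.

1) *Short rules suffice.* The set accepted by the benchmark is bounded tightly from above by a combination of rules of logarithmic width, with total coefficient weight $T^{3+\delta}L^{O(1)}$ (Theorem 1).
2) *A cubic sample suffices.* One nonmodeling detector, trained in quasi-polynomial time on $T^{3+\delta}L^{O(1)}\log Q$ transactions, is within $\varepsilon$ of the benchmark for every prior and in prioritization error (Theorem 2). No assumption is made on the normal distribution.
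3) *A cubic sample is needed by statistical query algorithms.* With exponent $3-\delta$, such algorithms can fail to gain any constant advantage over guessing, even when allowed $2^{L^{\Omega(1)}}$ queries (Theorem 3).

The algorithm of Theorem 2 can itself be run with statistical queries, so within that model the exponent is exactly 3. We do not prove a lower bound for all efficient algorithms. The results are asymptotic, and the power of $L$ grows as $\varepsilon$ and $\delta$ shrink.

The closest earlier work concerns decision trees. Noiseless trees [3], and noisy trees under product distributions [4], [5], can be learned in quasi-polynomial time, with sample bounds that are also quasi-polynomial. Corruption of the examples themselves is treated in [6], [7], again with quasi-polynomial sample bounds for trees. Hazan, Klivans, and Yuan [8] obtain a sample quadratic in the size of the tree under the uniform distribution. Their general bound grows with the supremum of the basis functions, which is large when values are rare. Related problems for unlabeled data include finding skewed subcubes [9] and learning junta distributions [10]. We know of no earlier polynomial sample bound in quasi-polynomial time that is uniform over all product distributions, and of no earlier determination of the exponent.

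We borrow several tools.

- One-sided polynomial bounds, and the role of their weight in sample size, come from reliable learning [11], [12].
- The polynomial in Section III is Selberg's upper bound sieve [13]. Distributions that imitate binomial or Poisson moments are studied in [13]–[15].
- The training procedure is logistic boosting [16], analyzed through the calibration and multiaccuracy conditions of [17].
- The lower bound uses the correlation method [18], [19], its connection with resilient functions [20], and the set systems of [21].

The new ingredients are the truncation of Lemma 2, which keeps the level of the sieve near $T$, and the construction of Lemma 4, which shows that the resulting exponent is sharp.

Section II defines the benchmark. Sections III and IV prove the upper bound, and Section V proves the lower bound.

## II. Detection Objectives

### A. Statistical Modeling

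The transaction space is a finite product $S=S_1\times\cdots\times S_L$, with $L\ge2$. Normal transactions have an arbitrary distribution $n$. Misuse transactions have a product distribution $m=m_1\times\cdots\times m_L$.

When $m$ is the independence surrogate, a draw from $m$ is obtained by taking attribute $i$ from the $i$th of $L$ fresh normal transactions. Thus, for either surrogate of [1], an algorithm that asks for draws from $m$ can be run on normal data alone, with a sample larger by a factor of at most $L+1$.

*Definition 1 ([18], [19]):* A *statistical query of strength $N$* submits a function $\phi:S\to[0,1]$. It receives any number within $\max(1/N,\sqrt{p(1-p)/N})$ of $p=\mathbb E_n\phi$.

This is the accuracy with which $N$ transactions reveal the frequency of a rule. We count arithmetic operations and membership tests at unit cost. In Sections III and IV, implied constants depend only on $\varepsilon$ and $\delta$.

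### B. Detectors

Each attribute has a *menu* of at most $Q$ subsets of $S_i$, where $Q\ge2$. The menu includes $S_i$ itself. A *box* is a set $V_1\times\cdots\times V_L$ whose sides belong to the menus.

*Definition 2:* An *aggregation tree* is a finite tree of boxes with root $S$. The children of a node are obtained by partitioning one of its sides into classes from the menu. The leaves are called *cells*. A *$T$-cell set* is a union of at most $T$ cells of one aggregation tree. A *$T$-cell detector* is a real function $MD$ that is constant on the cells of an aggregation tree and takes its maximum value on all but at most $T$ of them. Larger values indicate greater suspicion.

*Example 2.1:* Let the menus contain the single values of categorical attributes and the intervals of numeric attributes. Projecting onto a set of attributes and aggregating numeric values into intervals gives an aggregation tree. The definition also allows these choices to depend on context, for instance on the user. A frequentist detector trained on $T$ transactions sees at most $T$ cells. If it ranks all unseen cells as most suspicious, it is a $T$-cell detector, however its tree was chosen. □

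If $MD$ is a $T$-cell detector, all the sets $\{MD<t\}$ and $\{MD\le t\}$ are $T$-cell sets. (The set $S$ is the cell of the trivial tree.)

### C. Detection Effectiveness

Let $\lambda$ be the prior probability of normal activity. A binary detector that accepts the set $E$ as normal has *symmetric error*

$$\mathrm{err}_\lambda(E)=\lambda(1-n(E))+(1-\lambda)m(E).$$

For independent $X\sim n$ and $X'\sim m$, the *prioritization error* of a detector is

$$\mathrm{PE}(MD)=\Pr\{MD(X)>MD(X')\}+\tfrac12\Pr\{MD(X)=MD(X')\}.$$

This is the measure of [1], up to the factor $\lambda(1-\lambda)$ and a term that does not depend on the detector. Guessing gives $1/2$. For a binary detector, $\mathrm{PE}$ equals $\mathrm{err}_{1/2}$.

Our detector will compute an estimate $g:S\to(0,1)$ of $n/(n+m)$. Its *residual* is the signed measure $\sigma=(1-g)n-gm$. The following lemma, a one-sided form of an argument in [17], reduces both errors to the residual.

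*Lemma 1:* Suppose that $\sigma(E)\le\alpha$ for every $T$-cell set $E$, and that $|\sigma(\{g>\theta\})|\le\alpha$ for every real $\theta$. Then, for every $\lambda\in(0,1)$, every $T$-cell set $E$, and every $T$-cell detector $MD$,

$$\mathrm{err}_\lambda(\{g>1-\lambda\})\le \mathrm{err}_\lambda(E)+2\alpha,\qquad \mathrm{PE}(1-g)\le \mathrm{PE}(MD)+8\alpha .$$

*Proof:* Put $n^*=g(n+m)$ and $m^*=(1-g)(n+m)$, so that $n=n^*+\sigma$ and $m=m^*-\sigma$. For any set $E$,

$$\lambda-\mathrm{err}_\lambda(E)=\sum_{x\in E}\bigl(g(x)-(1-\lambda)\bigr)\bigl(n(x)+m(x)\bigr)+\sigma(E).$$

The sum is maximized by $\{g>1-\lambda\}$, and the first inequality follows.

For a given detector, extend $\mathrm{PE}$ to a bilinear form $\mathrm{PE}[\cdot,\cdot]$ in the two measures. Then

$$\mathrm{PE}[n,m]=\mathrm{PE}[n^*,m^*]+\mathrm{PE}[\sigma,m]-\mathrm{PE}[n^*,\sigma].$$

Write $\bar\sigma(t)=\frac12\bigl(\sigma(\{MD<t\})+\sigma(\{MD\le t\})\bigr)$. The last two forms are

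$$\mathrm{PE}[\sigma,m]=\sum_x m(x)\bigl(\sigma(S)-\bar\sigma(MD(x))\bigr),\qquad \mathrm{PE}[n^*,\sigma]=\sum_x n^*(x)\,\bar\sigma(MD(x)).$$

We have $|\sigma(S)|\le\alpha$ and $n^*(S)\le2$. For a $T$-cell detector $\bar\sigma\le\alpha$, so $\mathrm{PE}[n,m]\ge\mathrm{PE}[n^*,m^*]-4\alpha$. For the detector $1-g$ we have $|\bar\sigma|\le\alpha$, so $\mathrm{PE}[n,m]\le\mathrm{PE}[n^*,m^*]+4\alpha$.

Finally, $n^*(x)m^*(x')-n^*(x')m^*(x)$ is a nonnegative multiple of $g(x)-g(x')$. Hence $1-g$ orders every pair optimally for $n^*$ and $m^*$, and so minimizes $\mathrm{PE}[n^*,m^*]$. □

## III. Replacing Cells by Short Rules

### A. Rules and Rare Values

*Definition 3:* A *rule of width $w$* is a conjunction of at most $w$ conditions of the form $x_i\in V$ or $x_i\notin V$, where $V$ is in the menu of attribute $i$. We identify a rule with the set of transactions satisfying it.

There are at most $(2LQ)^w$ such rules.

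*Example 3.1:* This informal calculation shows where the exponent comes from. Project onto $K$ flags, each raised with probability $\mu/K$, where $K$ is much larger than $\mu$. A typical cell has about $\mu$ raised flags, so there are roughly $T=K^{\mu}$ typical cells. A cell also specifies that every other flag is down. Selberg's sieve bounds this long condition by the square of a polynomial of degree about $\mu$. The resulting rules involve about $\mu+2\mu$ flags, and such a rule is matched with probability roughly $K^{-3\mu}=T^{-3}$. □

### B. Truncating the Tree

Fix $\varepsilon\in(0,1/4]$ and $\beta\in(0,1/7]$, and put

$$b=\ln(L/\varepsilon),\quad \tau=\beta/b,\quad p_0=e^{-1/\beta},\quad I_0=\frac{\ln(T/\varepsilon)+\tau^{-1}\ln(1/\varepsilon)}{1-\beta}.$$

For a box with sides $V_i$, let $p_i=1-m_i(V_i)$. Call attribute $i$ *heavy* if $p_i>p_0$, *light* if $\varepsilon/L\le p_i\le p_0$, and *negligible* otherwise.

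*Lemma 2:* Every $T$-cell set $E$ is contained in a union of at most $T$ disjoint boxes whose total $m$-mass is at most $m(E)+2\varepsilon$. Each of these boxes has at most $1+\ln(T/\varepsilon)/p_0$ heavy attributes and satisfies

$$\sum_{i\ \mathrm{light}}p_i\ln(1/p_i)\le I_0+1. \tag{1}$$

*Proof:* For a child $v$ of a node $u$ of positive mass, let $\pi_v=1-m(v)/m(u)$. Call $v$ *main* if $\pi_v<1/2$; a node has at most one main child. For a main node put $\ell_v=\min(\ln(1/\pi_v),b)$. The *load* $I(u)$ is the sum of $\pi_v\ell_v$ over the main nodes on the path from the root to $u$, including $u$. Each term is less than 1.

We first show that nodes with a large load and substantial mass are unlikely. Define $Y(S)=1$. If $u$ has a main child $v$, put

$$Y(v)=Y(u)e^{y},\qquad y=\tau(1-\beta)\pi_v\ell_v,$$

and put $Y(v')=Y(u)e^{-\tau\ell_v}$ for its other children $v'$. If $u$ has no main child, its children inherit $Y(u)$. Since $\tau\ell_v\le\beta$, we have $y\le\pi_v$, and

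$$(1-\pi_v)(e^y-1)\le(1-y)(e^y-1)\le y\le\pi_v(1-e^{-\tau\ell_v}).$$

Thus the $m$-weighted average of $Y$ over the children of $u$ is at most $Y(u)$. Consequently $\sum m(u)Y(u)\le1$ over any family of disjoint nodes of positive mass.

A sibling $v'$ of a main node $v$ satisfies $e^{-\tau\ell_v}\ge\pi_v^\tau\ge(m(v')/m(u))^\tau$. Multiplying along a path gives

$$Y(u)\ge m(u)^\tau e^{\tau(1-\beta)I(u)}.$$

If $m(u)\ge\varepsilon/T$ and $I(u)>I_0$, then $Y(u)\ge1/\varepsilon$. Disjoint nodes of this kind therefore have total mass at most $\varepsilon$.

Now walk from the root toward each cell of $E$. Stop at the first node whose mass is below $\varepsilon/T$ or whose load exceeds $I_0$, or else at the cell. The distinct stopping nodes are disjoint, number at most $T$, and cover $E$. Those of mass below $\varepsilon/T$ contribute at most $\varepsilon$ in total. The others of load above $I_0$ contribute at most $\varepsilon$. The rest are cells of $E$.

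Let $u$ be a stopping node. If it is the root, both remaining claims are trivial. Otherwise its parent has mass at least $\varepsilon/T$ and differs from $u$ in one side. This bounds the number of heavy attributes. Also $I(u)\le I_0+1$.

For a light attribute $i$, we have $1-p_i=\prod(1-\pi_v)$, the product being over the steps of the path that split attribute $i$. Hence each such $\pi_v$ is at most $p_i$, and $p_i\le\sum\pi_v$. These nodes are main, and $\ell_v\ge\ln(1/p_i)$ because $p_i\ge\varepsilon/L$. Therefore $p_i\ln(1/p_i)\le\sum\pi_v\ell_v$. Summing over $i$ proves (1). □

### C. Sieving a Box

*Theorem 1:* Fix $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. There is a constant $C_1$ such that, for every product distribution $m$ and every $T$-cell set $E$, some combination $P=\sum_A c_A1_A$ of rules of width $\lceil C_1\ln(LT)\rceil$ satisfies

$$P\ge1_E\ \text{ on all of } S,\qquad \mathbb E_mP\le m(E)+6\varepsilon, \tag{2}$$

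$$\sum_A|c_A|\le T^{3+\delta}L^{C_1},\qquad \sum_A|c_A|\,m(A)\le T^{\delta}L^{C_1}. \tag{3}$$

*Proof:* Apply Lemma 2 with $\beta=\delta/7$, and consider one of its boxes $u$. Let $H$ be the rule formed by the heavy sides of $u$. For light $i$, let $\xi_i$ indicate that $x_i\notin V_i$. Under $m$, these variables are independent of one another and of $H$.

For a set $d$ of light attributes, write $p_d=\prod_{i\in d}p_i$ and $\xi_d=\prod_{i\in d}\xi_i$. Let $q_d$ be the probability that $\{i:\xi_i=1\}=d$. Put

$$\zeta=\sum_{i\ \mathrm{light}}p_i,\qquad \ln D=(1+\beta)(I_0+1)+\tau^{-1}\ln(1/\varepsilon),\qquad \mathcal D=\{d:p_d\ge1/D\}.$$

The family $\mathcal D$ is closed under taking subsets. Since $\ln(1/p_i)\ge1/\beta$, its members have size at most $\beta\ln D$, and (1) gives $\zeta\le\beta(I_0+1)$. Thus

$$D\le T^{\frac{1+\beta}{1-\beta}}L^{O(1)},\qquad e^\zeta\le T^{\frac{\beta}{1-\beta}}L^{O(1)},\qquad |\mathcal D|\le D\sum_dp_d\le De^\zeta. \tag{4}$$

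Let $\Gamma=\sum_{d\in\mathcal D}q_d$. We have $\tau\ln(1/p_i)\le\beta$, and $e^z-1\le(1+\beta)z$ for $0\le z\le\beta$. Markov's inequality and (1) give

$$1-\Gamma\le D^{-\tau}\prod_i\bigl(1+p_i(p_i^{-\tau}-1)\bigr)\le D^{-\tau}e^{\tau(1+\beta)(I_0+1)}=\varepsilon .$$

Selberg's polynomial for $\mathcal D$ is

$$R=\frac1\Gamma\sum_{d\in\mathcal D}q_d\prod_{i\in d}\frac{p_i-\xi_i}{p_i}.$$

It equals 1 when all the $\xi_i$ vanish. The products are orthogonal under $m$, and $q_d=q_\emptyset\prod_{i\in d}p_i/(1-p_i)$. Hence

$$\mathbb E_mR^2=\Gamma^{-2}\sum_{d\in\mathcal D}q_d^2\prod_{i\in d}\frac{1-p_i}{p_i}=q_\emptyset/\Gamma .$$

On expansion, $R$ is a combination of the monomials $\xi_e$ with $e\in\mathcal D$. The coefficient of $\xi_e$ has absolute value at most $\Gamma^{-1}\sum_{d\supseteq e}q_d/p_e=1/\Gamma\le2$.

Set $P_u=1_HR^2$. Then $P_u\ge1_u$ everywhere, and $P_u$ is a combination of rules of width $O(\log(LT))$. The negligible sides together have probability at least $1-\varepsilon$, so

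$$m(H)\,q_\emptyset\le m(u)/(1-\varepsilon). \tag{5}$$

It follows that $\mathbb E_mP_u\le m(u)/(1-\varepsilon)^2\le(1+4\varepsilon)m(u)$. The sum $P$ of the $P_u$ therefore satisfies (2).

The coefficients of $P$ have total absolute value at most $4TD^2e^{2\zeta}$. By (4), the exponent of $T$ in this bound is

$$1+\frac{2+4\beta}{1-\beta}\le3+7\beta=3+\delta .$$

For the second sum in (3), the contribution of $u$ is at most

$$4m(H)\sum_{e,e'}p_{e\cup e'}\le4m(H)\prod_i(1+3p_i)\le8m(u)e^{5\zeta}.$$

Here we used (5) and $q_\emptyset\ge e^{-2\zeta}$. The boxes are disjoint and $5\beta/(1-\beta)\le\delta$, so (4) completes the proof. □

## IV. A Nonmodeling Detector

### A. Generating the Rule Base

The training procedure has parameters $w$, $W\ge1$, and $\eta\in(0,1)$. It is given the empirical distributions $\hat n$ and $\hat m$ of two samples. It maintains a score $s:S\to\mathbb R$ and the estimate $g=1/(1+e^{-s})$. Write

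$$\hat\sigma=(1-g)\hat n-g\hat m,\qquad \omega(A)=\hat m(A)+1/W .$$

A *test* is either a rule of width $w$ or a set of the form $\{s\ge t\}$ for the current score.

1) Begin with $s=0$.
2) If some test $A$ has $|\hat\sigma(A)|>\eta\,\omega(A)$, change $s$ on $A$ by $\eta/4$ in the direction of the sign of $\hat\sigma(A)$, and repeat this step.
3) Otherwise, output $g$.

The tolerance is proportional to the frequency of the rule, down to frequency $1/W$. This is what keeps the sample linear in $W$.

*Lemma 3:* Let $\hat n$ and $\hat m$ be any distributions. Any sequence of updates as in step 2, each made on a set with $|\hat\sigma(A)|\ge\eta\,\omega(A)/2$, has length at most $J=\lceil35W/\eta^2\rceil$.

*Proof:* The potential

$$\Phi=\mathbb E_{\hat n}\ln(1+e^{-s})+\mathbb E_{\hat m}\ln(1+e^{s})$$

is nonnegative and initially equals $2\ln2$. Put $a_n=\mathbb E_{\hat n}[(1-g)1_A]$ and $a_m=\mathbb E_{\hat m}[g1_A]$. Then $\hat\sigma(A)=a_n-a_m$ and $a_m\le\omega(A)$.

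By the inequality $\ln(1+z)\le z$, adding $t=\pm\eta/4$ to $s$ on $A$ changes $\Phi$ by at most

$$a_n(e^{-t}-1)+a_m(e^t-1)=\hat\sigma(A)(e^{-t}-1)+a_m(e^t+e^{-t}-2).$$

The first term on the right is at most $-\frac78|t|\,|\hat\sigma(A)|$, and the second is at most $1.01\,t^2\omega(A)$. Each update thus lowers $\Phi$ by at least $\eta^2\omega(A)/25\ge\eta^2/(25W)$. □

### B. A Guarantee Against Every Projection

*Theorem 2:* Fix $\varepsilon,\delta\in(0,1)$. There are a constant $C$ and an algorithm with the following property. Let $n$ be arbitrary and let $m$ be any product distribution. The algorithm is given $T$, the menus, and

$$N=\lceil T^{3+\delta}L^C\log_2Q\rceil$$

draws from each of $n$ and $m$. It runs in time $(LQ)^{O(\log(LT))}$. With probability at least $1-\varepsilon$, its output $g$ satisfies both of the following.

a) $\mathrm{err}_\lambda(\{g>1-\lambda\})\le\mathrm{err}_\lambda(E)+\varepsilon$ for every $\lambda\in(0,1)$ and every $T$-cell set $E$.

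b) $\mathrm{PE}(1-g)\le\mathrm{PE}(MD)+\varepsilon$ for every $T$-cell detector $MD$.

The same holds if the draws from $n$ are replaced by statistical queries of strength $N$.

*Proof:* It suffices to treat $\varepsilon\le1/4$ and to obtain excess error $112\varepsilon$ with exponent $3+4\delta$, since both parameters can then be rescaled. With $C_1$ from Theorem 1, run the procedure with

$$w=\lceil C_1\ln(LT)\rceil,\quad W=T^{3+\delta}L^{C_1},\quad \Lambda=T^\delta L^{C_1},\quad \eta=\varepsilon/\Lambda .$$

Let $\mathcal R$ be the set of rules of width $w$. By Lemma 3, there are at most $J=O(T^{3+3\delta}L^{3C_1})$ updates.

Scores are multiples of $\eta/4$, so each update is specified by a sign together with a rule or one of $2J+1$ thresholds. The output therefore belongs to a family of at most $(2|\mathcal R|+4J+3)^J$ functions, fixed before the data are drawn. There are at most $(Q^L+1)^T$ $T$-cell sets. Take $N$ to be at least a sufficiently large constant times

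$$J\ln(|\mathcal R|+J)+TL\ln Q=O(T^{3+4\delta}L^{3C_1+2}\log Q).$$

By a union bound, the following statements hold together with probability at least $1-\varepsilon$.

i) Every rule $A$ satisfies $|\hat m(A)-m(A)|\le\eta(m(A)+1/W)$. By Bernstein's inequality, each rule fails with probability at most $2e^{-N\eta^2/(3W)}$.

ii) For every possible output $g$, and every $E$ that is a $T$-cell set or an upper level set of $g$, we have $|\hat\sigma(E)-\sigma(E)|\le\varepsilon$ and $|\hat m(E)-m(E)|\le\varepsilon$. This is Hoeffding's inequality.

Consider the final $g$. Let $E$ be a $T$-cell set, and take $P$ from Theorem 1. By (3),

$$\sum_A|c_A|\bigl(m(A)+1/W\bigr)\le2\Lambda .$$

By i), $\omega(A)\le2(m(A)+1/W)$. The stopping condition then gives

$$\sum_Ac_A\hat\sigma(A)\le4\eta\Lambda=4\varepsilon .$$

Also, (2), i), and ii) give

$$\mathbb E_{\hat m}[P-1_E]\le6\varepsilon+2\eta\Lambda+\varepsilon=9\varepsilon .$$

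Since $P-1_E\ge0$ everywhere and $\hat\sigma\ge-\hat m$ pointwise,

$$\hat\sigma(E)\le\sum_Ac_A\hat\sigma(A)+\mathbb E_{\hat m}[P-1_E]\le13\varepsilon .$$

This step uses no property of $\hat n$ beyond nonnegativity, which is why $n$ may be arbitrary. By ii), $\sigma(E)\le14\varepsilon$.

Upper level sets of $g$ are tests, so they satisfy $|\sigma|\le2\eta+\varepsilon\le3\varepsilon$. Lemma 1 with $\alpha=14\varepsilon$ gives a) and b). Each of the at most $J+1$ passes evaluates at most $|\mathcal R|+2J+1$ tests on $2N$ transactions, which gives the running time.

For the last assertion, use $n$ itself in place of $\hat n$, and obtain an estimate $\tilde a_n$ of $a_n$ by a query. Update when $|\tilde a_n-a_m|>\frac34\eta\,\omega(A)$, in the direction of this difference. We may assume $N\ge400W/\eta^2$.

If $a_n\le3\omega(A)$, the error of the query is at most $\eta\,\omega(A)/4$. If $a_n>3\omega(A)$, the error is at most $a_n/30$, and both $a_n-a_m$ and $\tilde a_n-a_m$ exceed $\omega(A)$. In either case every update has the correct sign and is permitted by Lemma 3. At termination, every test has $|\hat\sigma(A)|\le\eta\,\omega(A)$. The analysis above now applies unchanged. □

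*Discussion:* The detector never identifies a projection, so Theorem 2 is compatible with the NP-hardness result of [1]. It also uses nested, nonmaximal rules, which [1] shows can conflict with the likelihood ratio under well-behaved scoring functions. Our scores are signed and fitted, and we do not claim that they are well behaved in that sense. Theorem 2 shows that, with such scores, nonmaximal rules lose only $\varepsilon$ against the frequentist benchmark.

Two variations show where the cubic cost arises.

First, suppose that time is unlimited. We may then use the $T$-cell sets themselves in place of the rules, with $W=1$ and $\eta=\varepsilon$. This gives $J=O(1)$, and $O(TL\log Q)$ draws suffice.

Second, suppose that every class in every menu has $m_i$-probability either 1 or at most a fixed constant below 1. Truncate the tree by mass alone. Each resulting box is, apart from sides of probability 1, a single rule of width $O(\log(LT))$. We may then take $W=T$ and $\Lambda=1$, and the sample is nearly linear in $T$.

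The cube therefore arises only when limited computation meets rare values.

## V. A Lower Bound for Statistical Queries

### A. Hiding a Parity Among Rare Flags

Suppose that normal transactions almost always raise an even number of flags from a hidden set, and that $\mu$ of these flags are raised on average. We show that the infrequent exceptions can be arranged to erase all dependence among any group of fewer than about $3\mu$ flags. We write $(j)_r=j(j-1)\cdots(j-r+1)$.

*Lemma 4:* Fix $\gamma\in(0,1)$ and $\alpha\in(0,1/4)$. Let $\mu$ be a sufficiently large integer, and let $K$ be sufficiently large in terms of $\mu$. Put $k=\lceil(3-\gamma)\mu\rceil$, and let $X$ be binomial with parameters $K$ and $\mu/K$. There is a function $f$ with $|f|\le1-\alpha$ such that

$$\mathbb E[(X)_rf(X)]=0\quad(0\le r<k),\qquad \mathbb E\,|f(X)-(-1)^X|\le4\alpha .$$

*Proof:* We first treat a Poisson variable $Y$ with mean $\mu$. Put $a=\lfloor(1-\gamma/2)\mu\rfloor$ and $v=\mu-a\ge\gamma\mu/2$. Define real numbers $\psi_\nu$ and a bounded function $F$ by

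$$\sum_{\nu\in\mathbb Z}\psi_\nu z^\nu=\exp\bigl(\mu(z-1)-a(z^{-1}-1)\bigr),\qquad F(j)=(-1)^j\sum_{\nu\ge k-j}\psi_\nu .$$

The Laurent series converges absolutely for all $z\ne0$.

We have $\mathbb E[(Y)_r(-z)^Y]=(-\mu z)^re^{-\mu z-\mu}$. Multiplying by the Laurent series shows that $\mathbb E[(Y)_r(-1)^Y\psi_{l-Y}]$ is the coefficient of $z^l$ in a constant multiple of $z^re^{-a/z}$. This coefficient vanishes for $l>r$. Summing over $l\ge k$ gives

$$\mathbb E[(Y)_rF(Y)]=0\qquad(0\le r<k). \tag{6}$$

Next we compare the signed sequence $\psi$ with a probability distribution. Let $Y'$ be $2a$ plus a Poisson variable of mean $v$, independent of $Y$. At $z=e^{i\theta}$, the generating functions of $\psi$ and of $Y'$ are, respectively,

$$e^{v(z-1)+2ia\sin\theta}\qquad\text{and}\qquad e^{v(z-1)+2ia\theta}.$$

For $|\theta|\le\pi$, they differ by at most $\frac13\mu|\theta|^3e^{-2v\theta^2/\pi^2}$.

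Let $\Delta_j=\sum_{\nu\ge j}\psi_\nu-\Pr\{Y'\ge j\}$. Both sequences sum to 1 and decay rapidly, so $\Delta$ is summable. Its generating function is the above difference divided by $1-z^{-1}$. Since $|1-z^{-1}|\ge2|\theta|/\pi$, Fourier inversion gives

$$\sup_j|\Delta_j|\le\frac{\mu}{12}\int_{-\pi}^{\pi}\theta^2e^{-2v\theta^2/\pi^2}\,d\theta=O(\mu v^{-3/2}),$$

which tends to 0 as $\mu\to\infty$. Thus, uniformly in $j$,

$$F(j)=(-1)^j\Pr\{Y'\ge k-j\}+o(1).$$

The sum $Y+Y'$ has mean at least $(3-\gamma/2)\mu-1$ and variance at most $2\mu$. By Chebyshev's inequality, $\Pr\{Y+Y'<k\}\to0$. For large $\mu$, the function $f_0=(1-3\alpha)F$ therefore satisfies

$$|f_0|\le1-2\alpha,\qquad \mathbb E\,|f_0(Y)-(-1)^Y|<3.5\,\alpha .$$

Now fix $\mu$ and let $K\to\infty$. Then $X$ converges in distribution to $Y$, with bounded moments of each order. By (6), $\mathbb E[(X)_rf_0(X)]\to0$ for $r<k$.

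We remove these $k$ discrepancies by changing $f_0$ at the points $0,\ldots,k-1$. The linear system for the changes has matrix $\bigl(\Pr\{X=j\}(j)_r\bigr)_{r,j<k}$. It converges to a triangular matrix with nonzero diagonal, so the changes tend to 0. For large $K$, the corrected function has all the required properties. □

### B. The Cube Is Necessary

*Theorem 3:* Fix $\varepsilon,\delta\in(0,1)$ and $C\ge0$. There are $\kappa>0$ and instances with arbitrarily large $L$, and with $T=L^{\Theta(1)}$, of the following kind. Each instance consists of a product distribution $m$ on $\{0,1\}^L$ and a family of normal distributions $n_B$, indexed by attribute sets $B$. Every $n_B$ has $m$ as its independence surrogate.

a) Consider the frequentist detector that projects onto $B$, is trained on $T$ draws from $n_B$, and accepts the cells whose observed frequency is at least their $m$-probability. It accepts a $T$-cell set, and its expected error $\mathrm{err}_{1/2}$ is at most $1/4+\varepsilon$.

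b) Consider any randomized algorithm that knows $m$ and the family, and makes at most $2^{L^\kappa}$ statistical queries of strength $N=T^{3-\delta}L^C$. For some $B$ and some valid answers, its output has $\mathrm{PE}\ge1/2-\varepsilon$ with probability at least $1-\varepsilon$.

*Proof:* Put $\gamma=\delta/11$ and $\alpha=\varepsilon/4$. Fix $\mu$ large enough for Lemma 4, with $\gamma\mu\ge2C+2$, and such that a Poisson variable of mean $\mu$ exceeds $(1+\gamma)\mu$ with probability less than $\alpha$. Let $K\to\infty$ through the primes, and put

$$L=K^2,\qquad T=\lceil K^{(1+2\gamma)\mu}\rceil,\qquad t=\lfloor K^\gamma\rfloor,\qquad \kappa=\gamma/3 .$$

Index the attributes by $\mathbb F_K^2$. The sets $B$ are the graphs of the polynomials of degree at most $t$. There are $K^{t+1}$ of them, each has size $K$, and two distinct ones share at most $t$ attributes.

Under $m$, each attribute equals 1 with probability $\mu/K$. Let $X_B$ count the ones in $B$, and define

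$$f_B=f(X_B),\qquad n_B=(1+f_B)\,m .$$

Inner products below are taken under $m$. For $A\subseteq B$,

$$\mathbb E_m\Bigl[\prod_{i\in A}x_i\,\Big|\,X_B\Bigr]=(X_B)_{|A|}/(K)_{|A|}.$$

By Lemma 4, $f_B$ is therefore orthogonal to every function of fewer than $k$ attributes. In particular, $n_B$ is a distribution with the same marginals as $m$. Also $\alpha m\le n_B\le2m$.

For a), note that $\mathrm{err}_{1/2}(E)=\frac12-\frac12\bigl(n_B(E)-m(E)\bigr)$. Over unions of cells, the maximum of $n_B(E)-m(E)$ is

$$\tfrac12\mathbb E_m|f_B|\ge\tfrac12-2\alpha .$$

The detector maximizes the empirical version of this difference. It therefore loses at most the $\ell_1$ distance between the observed and true cell frequencies.

The cells with at most $(1+\gamma)\mu$ ones number at most $(K+1)^{(1+\gamma)\mu}=o(T)$. By the Cauchy–Schwarz inequality, they contribute $o(1)$ to the expected distance. The other cells have $n_B$-mass at most $2\alpha$ and contribute at most $4\alpha$. The expected error is thus at most $1/4+3\alpha+o(1)$. Every accepted cell has been observed, so at most $T$ cells are accepted.

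For b), expand $f_B$ in the orthonormal basis of products of standardized attributes. Only subsets of $B$ of size $l\ge k$ appear, and by symmetry their coefficients $\hat f_l$ depend only on $l$. For $B\ne B'$,

$$0\le\langle f_B,f_{B'}\rangle=\sum_{l\ge k}\binom{|B\cap B'|}{l}\hat f_l^{\,2}\le\Bigl(\frac tK\Bigr)^k\sum_{l\ge k}\binom Kl\hat f_l^{\,2}\le\rho,$$

where $\rho=(t/K)^k\le K^{-(3-4\gamma)\mu}$. Since $(3-\delta)(1+2\gamma)\le3-5\gamma$,

$$N\rho=O(K^{2C-\gamma\mu})\to0 . \tag{7}$$

Say that a query $\phi$ *exposes* $B$ if

$$|\mathbb E_{n_B}\phi-\mathbb E_m\phi|>\alpha\sqrt{\mathrm{Var}_m(\phi)/N}.$$

If $\phi$ does not expose $B$, then $\mathbb E_m\phi$ is a valid answer under $n_B$. Indeed, $n_B\ge\alpha m$ implies that $p=\mathbb E_{n_B}\phi$ satisfies $p(1-p)\ge\alpha^2\mathrm{Var}_m(\phi)$.

Suppose that $\phi$ exposes $M\ge1$ sets. Summing over them with suitable signs,

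$$M\alpha\sqrt{\mathrm{Var}_m(\phi)/N}<\Bigl\langle\phi-\mathbb E_m\phi,\ \sum\pm f_B\Bigr\rangle\le\sqrt{\mathrm{Var}_m(\phi)\,(M+M^2\rho)} .$$

Hence $\alpha^2/N<1/M+\rho$. By (7), $M\le2N/\alpha^2$ for large $K$.

Fix the coins of the algorithm, and answer each query $\phi$ by $\mathbb E_m\phi$. This determines at most $2^t$ queries and a detector $MD$. Append one further query,

$$\phi(x)=\Pr\{MD(x)>MD(X')\}+\tfrac12\Pr\{MD(x)=MD(X')\},\qquad X'\sim m .$$

Its mean is $1/2$ under $m$ and is $\mathrm{PE}(MD)$ under $n_B$. The fraction of the sets $B$ exposed by any of these queries is at most

$$\frac{2N(2^t+1)}{\alpha^2K^{t+1}}\to0 .$$

Under $n_B$, let the oracle answer $\mathbb E_m\phi$ whenever that is valid, and truthfully otherwise. If $B$ is not exposed, the run is the one just described, and $\mathrm{PE}(MD)\ge1/2-\alpha/\sqrt N$. Averaging over the coins and over $B$ proves b). □

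*Discussion:* Since $\varepsilon$ is arbitrary, Theorems 2 and 3 determine the exponent for every fixed tolerance below $1/4$.

The construction also applies to the uniform surrogate. Let each attribute be uniform on $\{1,\ldots,K\}$, and let its flag indicate a value of at most $\mu$. The proof is unchanged, and the benchmark aggregates each attribute of $B$ into two intervals.

Statistics that compare transactions with one another, such as collision counts, are not statistical queries. The same instances resist these as well, in the low-degree sense of [22]. Round $N$ down to an integer. Let $\Psi$ be a sum of functions, each depending on at most $d=\lfloor t/(3\mu)\rfloor$ of $N$ transactions. In the likelihood ratio $\prod_j\bigl(1+f_B(x^{(j)})\bigr)$, only terms with at most $d$ factors $f_B$ correlate with $\Psi$. Averaged over $B$, the nonconstant terms of this kind have squared norm

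$$\sum_{j=1}^d\binom Nj\,\mathbb E_{B,B'}\langle f_B,f_{B'}\rangle^j\le e^{N\rho}-1+N^dK^{-t-1}\to0,$$

by (7) and $N\le K^{3\mu}$. For a random $B$, the mean of $\Psi$ therefore differs from its mean under $m$ by a vanishing fraction of its standard deviation under $m$.

### C. Decision Trees

*Corollary 1:* Fix $\varepsilon,\delta\in(0,1)$. Let examples $(x,y)$ have $x$ drawn from an unknown product distribution on $\{0,1\}^L$, with the label $y\in\{0,1\}$ depending arbitrarily on $x$.

a) From $T^{3+\delta}L^{O(1)}$ examples, in time $L^{O(\log(LT))}$, one can find with probability at least $1-\varepsilon$ a classifier whose error is within $\varepsilon$ of that of the best decision tree with $T$ leaves.

b) For every $C$ there is $\kappa>0$ such that, for arbitrarily large $L$ and suitable $T=L^{\Theta(1)}$, no algorithm making $2^{L^\kappa}$ statistical queries of strength $T^{3-\delta}L^C$ achieves error below $1/2-\varepsilon$ with probability exceeding $\varepsilon$ on all instances. This remains true when some tree with $T$ leaves has error at most $\varepsilon$.

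*Proof:* For a), estimate $\pi=\Pr\{y=1\}$ to within $\varepsilon$, and predict 0 if the estimate is below $2\varepsilon$. Otherwise let $m$ be the law of $x$, and let $n$ be its law given $y=1$, sampled by rejection. Predicting 1 on $E$ has error

$$\pi-2\pi n(E)+m(E)=(1+2\pi)\,\mathrm{err}_\lambda(E)-\pi,\qquad \lambda=\frac{2\pi}{1+2\pi}.$$

Using the estimate of $\pi$ changes $\mathrm{err}_\lambda$ by at most $2\varepsilon$. Apply Theorem 2a) and rescale $\varepsilon$.

For b), use the instances of Theorem 3 with $\Pr\{y=1\mid x\}=(1+f_B(x))/2$. Relative to $m$ with an independent fair label, the density is $1+(2y-1)f_B(x)$. The inner products are unchanged, so the same argument applies, with the indicator of a mistake as the appended query.

Finally, consider the tree that reads the attributes of $B$ in order, stops once it has seen more than $(1+\gamma)\mu$ ones, and otherwise predicts 1 exactly when $X_B$ is even. It has at most $(K+1)^{(1+\gamma)\mu+1}\le T$ leaves, and its error is at most $3\alpha\le\varepsilon$. □

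## VI. Conclusion

Against a product misuse model, the accuracy of the best attribute projection and menu-based value aggregation can be attained, to within any fixed tolerance, without finding them. A base of short rules does so in quasi-polynomial time. Up to a polynomial factor in the number of attributes and a logarithmic factor in the menu size, its sample is essentially the cube of the benchmark's. One factor of $T$ pays for the cells, and two pay for certifying the absence of rare values. For statistical query algorithms, the exponent cannot be reduced.

Several questions remain open. It would be valuable to extend the lower bound to all efficient algorithms under a standard complexity assumption. The upper bound should be examined for misuse models with dependent attributes and for temporally dependent audit trails. Finally, the benchmark in Theorem 3 has error near $1/4$, and we do not know the exponent when the benchmark is promised to be nearly perfect.
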